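\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathsf L}
\newcommand{\CC}{\mathfrak C}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\Sq}{\mathfrak S}
\newcommand{\one}{\mathbf 1}
\newcommand{\tail}{\overline\Phi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}
\title[A sharp non-uniform De Jong theorem]{A sharp non-uniform De Jong theorem for conditionally independent random variables}
\author{Claude}
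\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ be a degenerate U-statistic of order $p$ of conditionally independent random variables, with unit variance and finite fourth moment. Let $\delta$ be $|\E[F^4]-3|$ plus the expected sum of the squared conditional influences. We prove that the distribution function of $F$ differs from the Gaussian one at $x$ by at most
$C_p\big(\sqrt\delta\,(1+x^2)e^{-x^2/2}+\delta/(1+x^4)\big)$.
For all $x\ge0$ and $\delta\le1$, this is the worst-case error up to a factor depending on $p$, even for independent variables. We deduce the exact range in which a small $\delta$ guarantees Gaussian tails. For $F$ with only two moments, we obtain the same bound with $x^2$ in place of $x^4$, and with the characteristic function at one small frequency in place of the fourth moment. We apply the first bound to centered motif counts in weighted exchangeable hypergraphs.
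\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Malliavin-Stein method measures the distance from a functional to the Gaussian law through the fluctuations of its carr\'e du champ. On a chaos, these fluctuations are governed by the fourth moment \cite{NP,Led,ACP}. On a product space, the chaoses consist of the degenerate U-statistics, and the phenomenon goes back to De Jong \cite{dJ}. Normalized degenerate U-statistics $F$ of a fixed order $p$ are asymptotically normal if $\E[F^4]\to3$ and the maximal influence $\rho^2$ of a variable tends to $0$.

D\"obler and Peccati \cite{DP} bounded the Wasserstein distance by $C_p(|\E[F^4]-3|^{1/2}+\rho)$. D\"obler proved the same bound for the Kolmogorov distance \cite{D24} and extended both to infinitely many variables \cite{D26}; see also \cite{PS}. Decreusefond and Vuong \cite{DV} built a Malliavin structure for variables that are independent given a latent variable $Z$. Their first quantitative De Jong theorem is the Wasserstein bound in that setting. It assumes a hypercontractivity condition (HC) and a condition (EGF) on the chaos decomposition of $F^2$.

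These estimates do not improve in the tails. For sums of independent variables, this is remedied by the non-uniform bounds of Nagaev, Bikelis and Osipov \cite{Pet} and by the moderate deviation theorem of Rubin and Sethuraman \cite{RS}. For Gaussian, Poisson and Rademacher functionals, the non-uniform bounds of \cite{DVT,BE} multiply a Malliavin-Stein bound by a weight that decays at infinity.

We determine the worst-case error in De Jong's theorem at each point. Let $\delta=|\E[F^4]-3|+\varrho^2$, where $\varrho^2$ is the expected sum of the squared conditional influences. For independent variables, $\varrho^2\le p\rho^2$. Theorem~\ref{thm:I} states that every normalized degenerate U-statistic $F\in L^4$ of order $p$ satisfies
\begin{equation}\label{eq:main}
|\PP(F\le x)-\Phi(x)|\le C_p\Big(\sqrt\delta\,(1+x^2)e^{-x^2/2}+\frac{\delta}{1+x^4}\Big),\qquad x\in\mathbb R .
\end{equation}
Neither (HC) nor (EGF) is assumed. Up to the constants, \eqref{eq:main} contains the De Jong bounds of \cite{DP,D24,D26,DV} just described. The square root of $\delta$ comes with the full Gaussian decay, and the polynomial part is linear in $\delta$. Theorem~\ref{thm:opt} gives a matching lower bound for all $x\ge0$ and $\delta\le1$.

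As a consequence, $\PP(F>x)\sim1-\Phi(x)$ up to $x=\sqrt{2\log(1/\delta)}$ when $\delta\to0$, whereas the uniform bound stops near $\sqrt{\log(1/\delta)}$. Corollary~\ref{cor:md} gives the exact range. Theorem~\ref{thm:II} is a version of \eqref{eq:main} that needs only a finite variance. All our results concern a single chaos, and we do not track the dependence on $p$.

The proof compares $F$ with the projection $G$ of a bounded functional on the $p$-th chaos. Multiplication by $G$ is bounded in $L^2$ on functionals of bounded degree. This is a bilinear variant of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer \cite{KLLM}, and it replaces (HC). The main step is then an inequality for the tail events of $G$, modelled on the level-$d$ inequalities of Boolean analysis \cite[Chapter 9]{OD}. It produces the factor $e^{-x^2/2}$ where the Cauchy-Schwarz inequality gives $e^{-x^2/4}$. We combine it with a randomized concentration argument in the manner of Chen and Shao \cite{CS}.

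Section~\ref{sec:structure} recalls the Malliavin structure. Section~\ref{sec:ineq} contains the functional inequalities. The normal approximation results and their optimality are proved in Section~\ref{sec:normal}. Section~\ref{sec:motif} treats hypergraph statistics.

\section{Discrete Malliavin-Dirichlet structure}\label{sec:structure}

\subsection{Preliminaries}

We use the framework of \cite{DV}. The set $A$ is at most denumerable. The variables $Z$ and $X=(X_a)_{a\in A}$ take values in Polish spaces, and the $X_a$ are independent given $Z$. A functional is a real measurable function of $(Z,X)$. Put
\[
\GG_I=\sigma(Z,\,X_a:a\in I),\qquad \E_a=\E[\,\cdot\,|\,\GG_{A\setminus\{a\}}],\qquad D_a=\mathrm{Id}-\E_a .
\]
A functional $F\in L^2$ is the sum, over the finite $I\subset A$, of its Hoeffding components $F_I=(\prod_{a\in I}D_a)\E[F|\GG_I]$. These are orthogonal given $Z$. The projection $\pi_jF=\sum_{|I|=j}F_I$ has range $\CC_j$, the space of degenerate U-statistics of order $j$. We write $\CC_{\le d}=\bigoplus_{j=0}^d\CC_j$.

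\begin{definition}[Conditional influences]
For $F\in L^2$, set
\[
\Inf_a(F)=\E[(D_aF)^2|Z]=\sum_{I\ni a}\E[F_I^2|Z],\qquad \varrho(F)^2=\sum_{a\in A}\E[\Inf_a(F)^2].
\]
\end{definition}

The variable $N$ is standard normal, $\Phi$ is its distribution function and $\tail=1-\Phi$. The order $p\ge1$ is fixed. Positive constants $c,C$ may depend on $p$ and on the integer parameters $d,k,R,s$ when these occur, but on nothing else. \emph{We assume that $A$ is finite until Subsection~\ref{sec:dejong}.}

\subsection{Malliavin operators}

The number operator is $\LL=-\sum_aD_a=-\sum_jj\pi_j$. It generates the symmetric Markov semigroup
\[
P_\tau=\prod_a\big(e^{-\tau}\mathrm{Id}+(1-e^{-\tau})\E_a\big)=\sum_je^{-j\tau}\pi_j .
\]
Let $\xi$ be uniform on $[0,1]$ and independent of $(Z,X)$, and let $\E'$ denote integration in $\xi$. Choose a function $X'_a$ of $(Z,\xi)$ with the same law as $X_a$ given $Z$. Let $F^a$ be $F$ with $X_a$ replaced by $X'_a$, and $\Delta_aF=F-F^a$. Swapping $X_a$ and $X'_a$ preserves the law of $(Z,X,X'_a)$; we call this \emph{symmetry}. We have $D_aF=\E'\Delta_aF$. The carr\'e du champ and the integration by parts formula read
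\begin{gather}
\Gamma(F)=\tfrac12\LL(F^2)-F\LL F=\tfrac12\sum_a\E'(\Delta_aF)^2,\notag\\
-2\,\E[U\LL F]=\sum_a\E[\Delta_aU\,\Delta_aF].\label{eq:ipp}
\end{gather}
A square-integrable product of elements of $\CC_{\le d}$ and $\CC_{\le d'}$ lies in $\CC_{\le d+d'}$, since it is a sum of terms involving at most $d+d'$ of the $X_a$. In particular, $F\in\CC_p\cap L^4$ always satisfies $F^2\in\CC_{\le2p}$, which is (EGF). For such $F$,
\begin{equation}\label{eq:gamma}
\Gamma(F)=\sum_{j<2p}(p-j/2)\,\pi_j(F^2).
\end{equation}

\begin{definition}[Discrepancy]
Let $\psi(y)=y^2\wedge|y|$. For $F\in\CC_p$, set
\[
Y_F=\Gamma(F)/p-1,\qquad \DD(F)=\E\psi(Y_F)+\sum_a\E\psi\big((\Delta_aF)^2\big)<\infty .
\]
\end{definition}

\begin{lemma}\label{lem:stab}
For $F,G\in\CC_p$, we have $\DD(F)\le C(\DD(G)+\|F-G\|_2^2)$.
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:stab}]
For the first term, use $(y-1)^2\le\psi(y^2-1)\le6(y-1)^2$ for $y\ge0$, together with $|\sqrt{\Gamma(F)}-\sqrt{\Gamma(G)}|\le\sqrt{\Gamma(F-G)}$. For the second, use $\psi((y+z)^2)\le16\psi(y^2)+4z^2$. Conclude with $\E\Gamma(F-G)=p\|F-G\|_2^2$.
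\end{proof}

\begin{definition}
The class $\Sq$ consists of the square-integrable functionals $S=(\sum_iU_i^2)^{1/2}$, where $(U_i)$ is a countable family in $\CC_{\le2p}$.
\end{definition}

\begin{lemma}\label{lem:sq}
\begin{enumerate}
\item If $F\in\CC_p\cap L^4$, then $S_F:=(Y_F^2+\sum_a\E'(\Delta_aF)^4)^{1/2}$ is positive and belongs to $\Sq$.
\item For $S\in\Sq$, there is $\tilde S\in\Sq$ with $2\Gamma(S)\le\tilde S^2$ and $\|\tilde S\|_2^2\le4p\|S\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:sq}]
Suppose that $U(Z,X,\xi)$ is square-integrable and lies in $\CC_{\le2p}$ for almost every value of $\xi$. Its coefficients in an orthonormal basis of $L^2([0,1])$ then lie in $\CC_{\le2p}$, so $(\E'U^2)^{1/2}\in\Sq$ by Parseval's identity. Freezing a variable does not raise the degree, so this applies to $U=(\Delta_aF)^2$. Moreover $Y_F=-1$ wherever $\sum_a\E'(\Delta_aF)^4=0$. This proves (1).

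For (2), take $\tilde S^2=\sum_{a,i}\E'(\Delta_aU_i)^2$. We have $(\Delta_aS)^2\le\sum_i(\Delta_aU_i)^2$ by the triangle inequality, and $\E\Gamma(U_i)\le2p\,\E U_i^2$.
\end{proof}

\section{Functional inequalities}\label{sec:ineq}

\subsection{Projections of bounded functionals}

The next proof uses Bonami's induction on the coordinates, as does \cite{KLLM}.

\begin{lemma}[Multiplier inequality]\label{lem:mult}
Let $G=\pi_pb$, where $|b|\le\beta$. For $U\in\CC_{\le d}$ or $U\in\Sq$, and for every integer $k\ge1$,
\[
\|G^kU\|_2\le C\beta^k\|U\|_2,\qquad \|\Gamma(G)U\|_2\le C\beta^2\|U\|_2 .
\]
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:mult}]
The case $U\in\Sq$ follows from the other by summing squares. For $f,g\in L^2$, write $f_0=\E_af$, $f_1=D_af$, and likewise for $g$. Since $\E_af_1=\E_ag_1=0$,
\begin{align*}
\E_a[f^2g^2]&=f_0^2g_0^2+\E_a\big[2f_0g_0f_1g_1+(f_0g_1+f_1g_0+f_1g_1)^2\big]\\
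&\le f_0^2g_0^2+4\,\E_a\big[f_0^2g_1^2+f_1^2g_0^2+f_1^2g_1^2\big].
\end{align*}
Applying this to each coordinate in turn gives
\begin{equation}\label{eq:bonami}
\E[f^2g^2]\le\sum_{I,J}4^{|I\cup J|}\,\E[f_I^2g_J^2].
\end{equation}

Let $B\in L^2$ satisfy $\E[B^2|\GG_J]\le\gamma^2$ whenever $|J|\le d$. Fix such a $J$ and a subset $J'\subset J$. The components $B_I$ with $I\cap J=J'$ are orthogonal given $\GG_J$, and their sum is $\prod_{a\in J'}D_a\prod_{a\in J\setminus J'}\E_a\,B$. By Jensen's inequality, this sum has second moment at most $4^{|J'|}\gamma^2$ given $\GG_J$. Summing over $J'$ gives $\sum_I\E[B_I^2|\GG_J]\le5^d\gamma^2$. Hence \eqref{eq:bonami} yields
\begin{equation}\label{eq:mult}
\|(\pi_jB)\,U\|_2^2\le4^{j+d}5^d\gamma^2\|U\|_2^2,\qquad U\in\CC_{\le d}.
\end{equation}

The choice $B=b$ proves the first claim for $k=1$. As $GU\in\CC_{\le p+d}$, we can iterate. The case $k=2$, applied to $\GG_J$-measurable $U$, shows that $\E[G^4|\GG_J]\le C\beta^4$ for $|J|\le d$. The second claim then follows from \eqref{eq:gamma} and from \eqref{eq:mult} with $B=G^2$.
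\end{proof}

\subsection{Pseudo chain rule and regularization}

For $F\in\CC_p$ and smooth $u$, we have $\LL u(F)=\sum_a\E'[u(F^a)-u(F)]$ and $\sum_a\E'\Delta_aF=pF$. Therefore
\begin{equation}\label{eq:chain}
\RR_Fu:=\LL u(F)-p\big(u''(F)-Fu'(F)\big)=pY_Fu''(F)+\sum_a\E'r_a,
\end{equation}
where $r_a=u(F^a)-u(F)+u'(F)\Delta_aF-\frac12u''(F)(\Delta_aF)^2$.

Let $Q_\theta f(y)=\E f(\theta y+\sqrt{1-\theta^2}N)$ and $f_r=Q_{e^{-pr}}f$. Then $\partial_rf_r=p(f_r''-yf_r')$. Differentiating $r\mapsto P_{\tau-r}[f_r(F)]$ gives
\begin{equation}\label{eq:duhamel}
P_\tau[f(F)]-f_\tau(F)=\int_0^\tau P_{\tau-r}\RR_Ff_r\,dr .
\end{equation}
As $A$ is finite, $\LL$ is bounded on $L^1$. So \eqref{eq:duhamel} holds when $f$ and its derivatives are bounded. It also holds when they grow polynomially and $F$ has all moments.

\begin{proposition}[Regularization]\label{prop:reg}
There is $\eps_0\in(0,1]$, depending only on $p$, with the following property. Let $F\in\CC_p$ satisfy $\E F^2=1$ and $\eps:=\DD(F)^{1/2}\le\eps_0$. Then $F=G+H$, where $G=\pi_pb$ for some $b$ with $|b|\le4$, and
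\[
\E G^2=1,\qquad \|H\|_2\le C\eps,\qquad \|S_G\|_2\le C\eps .
\]
\end{proposition}

\begin{proof}[Proof of proposition~\ref{prop:reg}]
Put $\Xi=|Y_F|+\sum_a\E'[|\Delta_aF|^3\wedge|\Delta_aF|^2]$. The sum is at most $2\Gamma(F)$. By the Cauchy-Schwarz inequality, its square is also at most $2\Gamma(F)\sum_a\E'\psi((\Delta_aF)^2)$. We use the first bound on $\{Y_F>1\}$ and the second on $\{|Y_F|\le1\}$, and get $\E\psi(\Xi)\le C\eps^2$.

Fix $\tau$ with $e^{-p\tau}=1/2$, and let $\bar\Xi=\tau^{-1}\int_0^\tau P_r\Xi\,dr$. The function equal to $y^2$ on $[-1,1]$ and to $2|y|-1$ elsewhere is convex and lies between $\psi$ and $2\psi$. So Jensen's inequality gives $\E\psi(\bar\Xi)\le C\eps^2$.

For $0<t\le1$, let $u^t(y)=t^{-1}e^{t^2/2}\sin(ty)$. Then $Q_\theta u^t=\theta u^{\theta t}$ and $|u^t|\le2/t$. The second and third derivatives of $u^t$ are bounded by $2t$, so $|\RR_Fu^t|\le Ct\,\Xi$. By \eqref{eq:duhamel}, the functional $B_t=2P_\tau[u^t(F)]-u^{t/2}(F)$ satisfies $|B_t|\le C\min(t^{-1},t\bar\Xi)$. Therefore
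\[
\sum_{k\ge0}|B_{2^{-k}}|\le C\min(\bar\Xi,\bar\Xi^{1/2})=C\psi(\bar\Xi)^{1/2}.
\]
Now $\pi_pB_t=\pi_pu^t(F)-\pi_pu^{t/2}(F)$, and $u^t(F)\to F$ in $L^2$ as $t\to0$. Telescoping gives $\|\pi_pu^1(F)-F\|_2\le C\eps$. For $\eps_0$ small, this is at most $1/2$. We take $b=u^1(F)/\|\pi_pu^1(F)\|_2$, which gives every claim except the last.

By lemma~\ref{lem:stab}, $\DD(G)\le C\eps^2$. Let $U$ be $Y_G$ or $(\Delta_aG)^2$. Lemma~\ref{lem:mult} gives $\E U^4\le C\E U^2<\infty$; in the second case we first use $\E U^4\le16\,\E[G^4U^2]$, which holds by symmetry. For $\lambda\ge1$,
\[
\E U^2\le\lambda\,\E\psi(U)+\lambda^{-2}\,\E U^4 .
\]
A large constant $\lambda$ gives $\E U^2\le C\E\psi(U)$. Thus $\E S_G^2\le C\DD(G)$.
\end{proof}

In the rest of this section, $F,G,H,\eps$ are as in proposition~\ref{prop:reg}. We abbreviate $Y=Y_G$, $\Delta_a=\Delta_aG$ and $S_0=S_G$. For an integer $R\ge1$, put
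\[
[f]_k=\max_{0\le j\le k}\ \sup_y\frac{|f^{(j)}(y)|}{(1+|y|)^R}.
\]
On Wiener chaos, estimates related to \eqref{eq:low} and \eqref{eq:smooth} below appear in \cite{HMP} and \cite{BBNP}, respectively.

\begin{lemma}[Smooth test functions]\label{lem:smooth}
Let $f$ be smooth with $[f]_5<\infty$. For all $\tau\ge0$,
\begin{gather}
\|P_\tau[f(G)]-f_\tau(G)\|_2\le C\eps[f]_3,\label{eq:comm}\\
\Big\|\sum_{j<2p}\pi_jf(G)-\E f(N)-G\,\E f'(N)\Big\|_2\le C\eps[f]_3,\label{eq:low}\\
|\E f(G)-\E f(N)|\le C\eps\,|\E f'''(N)|+C\eps^2[f]_5 .\label{eq:smooth}
\end{gather}
If moreover $f$ is even, then
\begin{equation}\label{eq:even}
\big|\E[f(G)+f'(G)H]-\E f(N)\big|\le C\eps^2[f]_5 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:smooth}]
Let $w_a=(1+|G|+|G^a|)^R$. By symmetry and lemma~\ref{lem:mult},
\begin{equation}\label{eq:weights}
\E[Y^2(1+|G|)^{2R}]+\sum_a\E\big[\Delta_a^4\,(\Gamma(G)^2+w_a^4)\big]\le C\eps^2 .
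\end{equation}
In \eqref{eq:chain} for $G$, we have $|r_a|\le[u'']_1|\Delta_a|^3w_a$. Also,
\[
\Big(\sum_a\E'[|\Delta_a|^3w_a]\Big)^2\le2\Gamma(G)\sum_a\E'[\Delta_a^4w_a^2].
\]
So \eqref{eq:weights} gives $\|\RR_Gu\|_2\le C\eps[u'']_1$. Since $(Q_\theta f)^{(j)}=\theta^jQ_\theta f^{(j)}$, we have $[f_r'']_k\le Ce^{-2pr}[f]_{k+2}$. Hence
\[
\|\RR_Gf_r\|_2\le C\eps\,e^{-2pr}[f]_3,
\]
and \eqref{eq:comm} follows from \eqref{eq:duhamel}.

For $j<2p$, apply $e^{j\tau}\pi_j$ to \eqref{eq:duhamel}. This gives
\[
\|\pi_jf(G)-e^{j\tau}\pi_jf_\tau(G)\|_2\le C\eps[f]_3\int_0^\infty e^{(j-2p)r}\,dr .
\]
By Taylor's formula, $f_\tau(G)=\E f(N)+e^{-p\tau}G\,\E f'(N)+O(e^{-2p\tau})$ in $L^2$. Letting $\tau\to\infty$ proves \eqref{eq:low}.

By symmetry, $2\E[u'''(G)\Delta_a^3]=\E[(u'''(G)-u'''(G^a))\Delta_a^3]$. Expanding $r_a$ one order further and using \eqref{eq:weights}, we get $\sum_a|\E r_a|\le C\eps^2[u'']_2$. Next, $Y$ is centered and lies in $\CC_{\le2p-1}$ by \eqref{eq:gamma}. So \eqref{eq:low}, applied to $u''$, gives
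\[
\big|\E[Yu''(G)]-\E[GY]\,\E u'''(N)\big|\le C\eps^2[u'']_3 .
\]
Take $u=f_r$. Since $|\E[GY]|\le C\eps$ and $\E f_r'''(N)=e^{-3pr}\E f'''(N)$,
\[
|\E\RR_Gf_r|\le Ce^{-2pr}\big(\eps|\E f'''(N)|+\eps^2[f]_5\big).
\]
Taking expectations in \eqref{eq:duhamel} and letting $\tau\to\infty$ proves \eqref{eq:smooth}.

If $f$ is even, then $\E f'''(N)=0$. As $H\in\CC_p$, \eqref{eq:low} shows that $\E[f'(G)H]$ is within $C\eps^2[f]_4$ of $\E f''(N)\,\E[GH]$. Finally, $2\E[GH]=-\E H^2$ because $\E F^2=\E G^2$. This proves \eqref{eq:even}.
\end{proof}

\subsection{Inequalities for tail events}

For $x\ge0$, set
\[
\ell=1+x,\qquad \Omega_x=\{G\ge x-2/\ell\},\qquad \omega=\ell^3\,\tail(x)+\eps\,\ell^{-R}.
\]
The estimates below hold for every $R$, so a fixed power of $\ell$ in front of $\ell^{-R}$ can always be absorbed. We shall use that $\tail(x)$ and $\tail(x-3/\ell)$ are both of order $\ell^{-1}e^{-x^2/2}$. Note also that $y\ge x-3/\ell$ implies $1+|y|\ge\ell/4$. By lemma~\ref{lem:mult},
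\begin{equation}\label{eq:far}
\big\|S\,\one_{\{1+|G|\ge\ell/4\}}\big\|_2\le C\ell^{-R}\|S\|_2,\qquad S\in\Sq .
\end{equation}

\begin{lemma}[Level inequality]\label{lem:level}
For $S\in\Sq$ and $x\ge0$,
\[
\E\Big[S\,\big(\ell+|G|+\ell\sqrt{\Gamma(G)}\big)\one_{\Omega_x}\Big]\le C\,\omega\,\|S\|_2 .
\]
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:level}]
Choose a smooth $v$ with $\one_{[x-2/\ell,\infty)}\le v\le\one_{[x-3/\ell,\infty)}$ and $|v^{(j)}|\le C\ell^j$ for $j\le5$. Let $e^{-p\tau}=1/\ell$ and $w=v_\tau=Q_{1/\ell}v$. Then $[v]_5\le C\ell^{5-R}$ and $[w^2]_5\le C\ell^{10-R}$.

Nelson's hypercontractive inequality states that $\|Q_\theta v(N)\|_4\le\|v(N)\|_{1+3\theta^2}$; see \cite[Section 2.8]{NP}. It gives
\[
\|w(N)\|_4\le\tail(x-3/\ell)^{1/(1+3\ell^{-2})}\le C\,\tail(x).
\]
Hence $\E w^2(N)$ and $|\E(w^2)'''(N)|=|\E[w^2(N)(N^3-3N)]|$ are at most $C\tail(x)^2$. We apply \eqref{eq:smooth} to $w^2$ and \eqref{eq:comm} to $v$. Since $\eps\le1$ and $R$ is arbitrary, we obtain
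\begin{equation}\label{eq:sse}
\|P_\tau[v(G)]\|_2\le C\big(\tail(x)+\eps\ell^{-R}\big).
\end{equation}

The Vandermonde system $\sum_{k=0}^{2p}c_ke^{-jk}=e^{j\tau}$, $0\le j\le2p$, has a solution with $|c_k|\le Ce^{2p\tau}=C\ell^2$. Every $U\in\CC_{\le2p}$ then equals $\sum_kc_kP_{\tau+k}U$. By Minkowski's inequality, $S\le\sum_k|c_k|P_{\tau+k}S$ almost surely. The semigroup is symmetric and contracts $L^2$, so
\begin{equation}\label{eq:level}
\E[S\one_{\Omega_x}]\le C\ell^2\|S\|_2\,\|P_\tau[v(G)]\|_2\le C\|S\|_2\big(\ell^2\tail(x)+\eps\ell^{-R}\big).
\end{equation}
This handles the term $\ell$ in the statement. For the term $|G|$, use
\[
|G|\one_{\Omega_x}\le2\ell\,\one_{\Omega_x}+\int_x^\infty\one_{\Omega_y}\,dy
\]
and integrate \eqref{eq:level}. For the last term, use $\sqrt{\Gamma(G)}\le\sqrt p\,(1+S_0)$. By \eqref{eq:far} and the Cauchy-Schwarz inequality, $\E[SS_0\one_{\Omega_x}]\le C\eps\ell^{-R}\|S\|_2$.
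\end{proof}

\begin{lemma}[Randomized concentration inequality]\label{lem:conc}
If $S\in\Sq$ and $S\ge2S_0$, then for $x\ge0$,
\[
\PP\big(|G-x|\le S\le1/\ell\big)\le C\,\omega\,\|S\|_2 .
\]
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:conc}]
Let $\sigma=S\wedge\ell^{-1}$ and $\Psi(y,\sigma)=\min\{(y-x+2\sigma)_+,4\sigma\}$. The function $\Psi$ is nondecreasing in $y$, with slope $1$ on $[x-2\sigma,x+2\sigma]$. It is $4$-Lipschitz in $\sigma$ and vanishes for $y\le x-2/\ell$. By \eqref{eq:ipp},
\begin{multline*}
2p\,\E[G\Psi(G,\sigma)]=\sum_a\E\big[\Delta_a\,(\Psi(G,\sigma)-\Psi(G^a,\sigma))\big]\\
+\sum_a\E\big[\Delta_a\,(\Psi(G^a,\sigma)-\Psi(G^a,\sigma^a))\big],
\end{multline*}
where the factor $\Delta_a$ stands for $\Delta_aG$.

The integrands in the first sum are nonnegative. On the event of the statement, $\sigma=S>0$, and the $a$-th integrand is at least $\Delta_a^2\one_{\{|\Delta_a|\le S\}}\ge\Delta_a^2-\Delta_a^4/S^2$. On that event we also have $|Y|\le S_0\le1/2$, so
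\[
\sum_a\E'[\Delta_a^2-\Delta_a^4/S^2]\ge2p(1+Y)-\tfrac14\ge\tfrac34 .
\]
The first sum is thus at least $3/4$ times the probability to be bounded.

The left-hand side is at most $8p\,\E[S|G|\one_{\Omega_x}]$. By symmetry and lemma~\ref{lem:sq}, the second sum is bounded in absolute value by
\[
4\sum_a\E\big[|\Delta_aG|\,|\Delta_aS|\,\one_{\Omega_x}\big]\le4\,\E\big[\sqrt{2\Gamma(G)}\,\tilde S\,\one_{\Omega_x}\big].
\]
Lemma~\ref{lem:level} bounds both quantities by $C\omega\|S\|_2$.
\end{proof}

\section{Applications to normal approximation}\label{sec:normal}

\subsection{Abstract non-uniform bound for U-statistics}

\begin{theorem}[Non-uniform bound]\label{thm:abstract}
Let $s\ge2$ be an even integer. Let $F\in\CC_p\cap L^s$ with $\E F^2=1$, and $\eps^2=\DD(F)$. For all $x\in\mathbb R$,
\[
|\PP(F\le x)-\Phi(x)|\le C\Big(\eps\,(1+x^2)e^{-x^2/2}+\frac{\eps^2+|\E F^s-\E N^s|}{1+x^s}\Big).
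\]
\end{theorem}

\begin{proof}[Proof of theorem~\ref{thm:abstract}]
The bound is continuous in $x$ and we may replace $F$ by $-F$, so we assume $x\ge0$. If $\eps>\eps_0$, the claim follows from Markov's inequality. Otherwise we use the notation of Section~\ref{sec:ineq}. For $R=s$, the quantity $\eps\omega$ is at most a constant times the desired bound.

\emph{Step 1: from $F$ to $G$.} Let $S=(H^2+4S_0^2)^{1/2}\in\Sq$, so that $\|S\|_2\le C\eps$. If $|G-x|\le|H|\le\ell/2$, then $1+|G|\ge\ell/2$. Hence
\begin{multline*}
|\PP(F>x)-\PP(G>x)|\le\PP(|G-x|\le|H|)\\
\le\PP(|H|>\ell/2)+\PP(|G-x|\le S\le1/\ell)+\ell^2\,\E\big[S^2\one_{\{1+|G|\ge\ell/2\}}\big].
\end{multline*}
The last two terms are at most $C\eps\omega$, by lemma~\ref{lem:conc} and \eqref{eq:far}.

The polynomial $(y+1)^s-y^s-sy^{s-1}$ is positive, hence bounded below by some $c>0$. By homogeneity, $cH^s\le F^s-G^s-sG^{s-1}H$. Then \eqref{eq:even} with $f(y)=y^s$ gives
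\[
\E H^s\le C\big(\eps^2+|\E F^s-\E N^s|\big).
\]
Markov's inequality now bounds $\PP(|H|>\ell/2)$ as required.

\emph{Step 2: the smooth part.} Let $J=[x-1/\ell,x+1/\ell]$. Choose a smooth $v$, equal to $0$ to the left of $J$ and to $1$ to the right of $J$, such that $|v^{(j)}|\le C\ell^j$ for $j\le5$ and $\E v(N)=\tail(x)$. A suitable convex combination of two smooth steps, one on each half of $J$, has these properties. We have $|\E v'''(N)|\le C\ell^3\tail(x)$ and $[v]_5\le C\ell^{5-R}$. So \eqref{eq:smooth} gives
\[
|\E v(G)-\tail(x)|\le C\eps\omega .
\]

\emph{Step 3: Stein's equation.} It remains to show that $|\E g(G)|\le C\eps\omega$ for $g=\one_{(x,\infty)}-v$. This function vanishes off $J$, and $\E g(N)=0$. Therefore
\[
f(y)=e^{y^2/2}\int_{-\infty}^yg(z)e^{-z^2/2}\,dz
\]
also vanishes off $J$, and $|f|\le C/\ell$. We define $f'=yf+g$ at every point. Then $|f'|\le C\one_J$, and $f'-\one_{(x,\infty)}=yf-v$ is $C\ell$-Lipschitz. By \eqref{eq:ipp},
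\begin{align*}
\E g(G)&=\E[f'(G)-Gf(G)]\\
&=-\E[Yf'(G)]-\frac1{2p}\sum_a\E\Big[\Delta_a^2\int_0^1\big(f'(G-r\Delta_a)-f'(G)\big)dr\Big].
\end{align*}
The first term is at most $C\eps\omega$ in absolute value, by lemma~\ref{lem:level}.

The oscillation of $f'$ between $G$ and $G^a$ is symmetric in $(G,G^a)$. It vanishes unless $\max(G,G^a)\ge x-1/\ell$, and it is at most $C\ell|\Delta_a|+\one_{\{|G-x|\le|\Delta_a|\}}$. By symmetry, the second term is thus bounded by
\[
C\ell\,\E\Big[\one_{\Omega_x}\sum_a\E'|\Delta_a|^3\Big]+C\,\E[\Lambda\one_{\Omega_x}],\qquad\text{where }
\Lambda=\sum_a\E'\big[\Delta_a^2\one_{\{|G-x|\le|\Delta_a|\}}\big].
\]
Since $\sum_a\E'|\Delta_a|^3\le\sqrt{2\Gamma(G)}\,S_0$, lemma~\ref{lem:level} bounds the first of these terms by $C\eps\omega$.

\emph{Step 4: jumps across $x$.} We have
\[
\Lambda\le\min\big\{2p(1+S_0),\ S_0^2/(G-x)^2\big\}.
\]
Where $\max(S_0,|G-x|)>1/(2\ell)$, this gives $\Lambda\le C\ell^2S_0^2$. By \eqref{eq:far}, that region contributes at most $C\eps\omega$ to $\E[\Lambda\one_{\Omega_x}]$.

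Elsewhere, let $m\ge1$ be the least integer with $|G-x|\le2^mS_0$. Then $2^mS_0\le1/\ell$ and $\Lambda\le C4^{-m}$. By lemma~\ref{lem:conc}, this region contributes at most
\[
C\sum_{m\ge1}4^{-m}\,\PP\big(|G-x|\le2^mS_0\le1/\ell\big)\le C\sum_{m\ge1}2^{-m}\eps\omega=C\eps\omega.\qedhere
\]
\end{proof}

\subsection{Fourth moment phenomenon}

We now bound $\DD(F)$. Let $\chi(y)=y^4-6y^2+3$. The first bound is a conditional form of \cite[Lemmas 2.11 and 2.12]{DP}, with $\varrho$ in place of the maximal influence. We need it without normalizing $F$.

\begin{proposition}\label{prop:four}
Let $c_p=\binom{2p}p$. For $F\in\CC_p\cap L^4$,
\[
\DD(F)\le\E S_F^2\le9p\big(\E\chi(F)+2c_p\,\varrho(F)^2\big).
\]
\end{proposition}

\begin{proof}[Proof of proposition~\ref{prop:four}]
Let $V=\E[F^2|Z]$. We first show that
\begin{equation}\label{eq:top}
\E\big[(\pi_{2p}(F^2))^2\,\big|\,Z\big]\ge2V^2-c_p\sum_a\Inf_a(F)^2 .
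\end{equation}
Fix the value of $Z$. For each $a$, choose an orthonormal basis $(e_{a,i})_i$ of the centered square-integrable functions of $X_a$. Replacing the $e_{a,i}(X_a)$ by independent standard normal variables $N_{a,i}$ defines an isometry $U\mapsto\hat U$ from $\CC_j$ into the $j$-th Wiener chaos.

For a multiple Wiener integral $W=I_p(f)$ with symmetric kernel, the Wick square satisfies \cite[Section 5.2]{NP}
\[
\|W\diamond W\|_2^2=(2p)!\,\|f\tilde\otimes f\|^2=(p!)^2\sum_{r=0}^p\binom pr^2\|f\otimes_rf\|^2 .
\]
Here $\|f\otimes_rf\|\le\|f\|^2$, with equality for $r\in\{0,p\}$. Hence
\[
2\|W\|_2^4\le\|W\diamond W\|_2^2\le c_p\|W\|_2^4 .
\]

In $\hat F\diamond\hat F=\sum_{I,J}\hat F_I\diamond\hat F_J$, the term $(I,J)$ has Hermite degree $\one_I(a)+\one_J(a)$ in the block $(N_{a,i})_i$. The terms with $I\cap J=\emptyset$ add up to the image of $\pi_{2p}(F^2)=\sum_{I\cap J=\emptyset}F_IF_J$. The other terms are orthogonal to them and have degree two in at least one block. The part of degree two in block $a$ is $\widehat{D_aF}\diamond\widehat{D_aF}$, whose squared norm is at most $c_p\Inf_a(F)^2$. This proves \eqref{eq:top}.

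Write $\varrho=\varrho(F)$, and put
\[
m=\sum_{0<j<2p}\|\pi_j(F^2)\|_2^2,\qquad \gamma=\|\pi_{2p}(F^2)\|_2^2-2\E V^2+c_p\varrho^2\ge0 .
\]
Then $\E F^4=3\E V^2+m+\gamma-c_p\varrho^2$, so
\[
M:=\E\chi(F)+c_p\varrho^2=3\E(V-1)^2+m+\gamma .
\]
By \eqref{eq:gamma}, $\E Y_F^2\le M$ and $\E[F^2\Gamma(F)]\le p(\E V^2+m)$. Formula \eqref{eq:ipp} with $U=F^3$, together with symmetry, gives
\[
\sum_a\E(\Delta_aF)^4=12\,\E[F^2\Gamma(F)]-4p\,\E F^4\le4p(2m+c_p\varrho^2).
\]
Since $m\le M$, the result follows.
\end{proof}

To dispense with the fourth moment, define for $t>0$ and $\E F^2=1$
\[
\kappa_t(F)=24\,t^{-4}\big(\E\cos(tF)-e^{-t^2/2}\big).
\]
If $F\in L^4$, this tends to $\E F^4-3$ as $t\to0$. For sums of independent variables, an inequality of the following kind, with the Kolmogorov distance on the right, is due to Hall and Barbour \cite{HB}.

\begin{proposition}\label{prop:cos}
There is $t_p>0$ such that, for $0<t\le t_p$ and $F\in\CC_p$ with $\E F^2=1$,
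\[
\DD(F)\le C\big(|\kappa_t(F)|+\varrho(F)^2\big).
\]
The constant $C$ does not depend on $t$.
\end{proposition}

\begin{proof}[Proof of proposition~\ref{prop:cos}]
Let $\eps^2=\DD(F)$ and $\kappa=\kappa_t(F)$. We may assume that $|\kappa|\le\eps^2$ and $t\le1/e$. If $\eps\le\eps_0$, take $F=G+H$ from proposition~\ref{prop:reg}. Then \eqref{eq:even} holds, $\|H\|_2\le C\eps$, and \eqref{eq:low} gives $\|\pi_p\chi'(G)\|_2\le C\eps$. If $\eps>\eps_0$, these three facts hold trivially with $b=G=0$ and $H=F$.

\emph{Step 1: expansion of $\kappa$.} Let $h(y)=24t^{-4}(\cos ty-1+t^2y^2/2)$, so that $\kappa=\E h(F)-\E h(N)$. For $j\le5$, the $j$-th derivative of $h(y)-y^4$ is bounded by $Ct^2|y|^{6-j}$. Put
\[
B(y,z)=h(y+z)-h(y)-h'(y)z=\frac{24z^2}{t^2}\int_0^1(1-r)\big(1-\cos(ty+rtz)\big)dr .
\]
The integral is at least $\frac12-|\int_0^1(1-r)e^{irtz}dr|\ge c\,(t^2z^2\wedge1)$. Thus $B(y,z)\ge cz^2(z^2\wedge t^{-2})$. Applying \eqref{eq:even} to $h$, with $R=6$, gives
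\begin{equation}\label{eq:trunc}
c\,\E[H^2(H^2\wedge t^{-2})]\le\E B(G,H)\le\kappa+C\eps^2\le C\eps^2 .
\end{equation}
Applying it to $h(y)-y^4$, and using $\E(G+H)^2=1$, gives
\begin{equation}\label{eq:kappa}
\kappa\ge\E\big[\chi(G)+\chi'(G)H-6H^2+B(G,H)\big]-Ct^2\eps^2 .
\end{equation}

\emph{Step 2: truncation of $H$.} By \eqref{eq:trunc},
\[
\int_1^{t^{-1/2}}\lambda^2\,\E[H^2\one_{\{|H|>\lambda\}}]\,\frac{d\lambda}\lambda\le C\eps^2 .
\]
Let $\eta=(\log(1/t))^{-1/2}\le1$. There is then $\lambda\in[1,t^{-1/2}]$ such that $T=H\one_{\{|H|\le\lambda\}}$ satisfies $\|H-T\|_2\le C\eta\eps/\lambda$. Let $K=\pi_pT$. Since $H\in\CC_p$, and by \eqref{eq:trunc},
\begin{equation}\label{eq:HK}
\|H-K\|_2+\|T-K\|_2\le C\eta\eps/\lambda,\qquad\|T^2\|_2\le C\eps .
\end{equation}
Lemma~\ref{lem:mult} gives $\|K^3\|_2\le C\lambda\|K^2\|_2<\infty$, and $\|T^3\|_2\le\lambda\|T^2\|_2$. Hence
\[
\|T-K\|_4^4\le\|T-K\|_2\,\|(T-K)^3\|_2\le C\eta\eps\big(\eps+\|T-K\|_4^2\big).
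\]
It follows that $\|T-K\|_4^4\le C\eta\eps^2$, and so $\|T^2-K^2\|_2\le C\eta^{1/4}\eps$. As $|T|\le|H|$, the same lemma gives $\|GT\|_2+\|G^2T\|_2+\|G^2K\|_2\le C\eps$. Therefore
\[
\|GT-GK\|_2^2\le\|T-K\|_2\,\|G^2(T-K)\|_2\le C\eta\eps^2 .
\]

\emph{Step 3: comparison with a fourth moment.} Let $B_0(y,z)=6(yz)^2+4(yz)z^2+(z^2)^2$, which is the analogue of $B$ for the function $y^4$. Since $B\ge0$ and $B(y,0)=0$,
\[
B(G,H)\ge B(G,T)\ge B_0(G,T)-Ct^2(G^4+T^4)T^2 .
\]
The last term has expectation at most $Ct^2\lambda^2\eps^2\le Ct\eps^2$. By Step~2, replacing $B_0(G,T)$ by $B_0(G,K)$ costs at most $C\eta^{1/4}\eps^2$ in expectation. Replacing $H$ by $K$ in the two middle terms of \eqref{eq:kappa} costs at most $C\eta\eps^2$. So $F^*=G+K$ satisfies
\[
\E\chi(F^*)\le\kappa+C\eta^{1/4}\eps^2 .
\]

Since $F^*=\pi_p(b+T)$ and $|b+T|\le5\lambda$, we have $F^*\in L^4$ and $\Inf_a(F^*)\le25\lambda^2$. We also have $\Inf_a(F^*)\le4\max\{\Inf_a(F),\Inf_a(H-K)\}$. With \eqref{eq:HK}, this gives
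\[
\varrho(F^*)^2\le16\varrho(F)^2+100p\lambda^2\|H-K\|_2^2\le16\varrho(F)^2+C\eta^2\eps^2 .
\]
Lemma~\ref{lem:stab} and proposition~\ref{prop:four}, applied to $F^*$, now yield
\[
\eps^2\le C\big(|\kappa|+\varrho(F)^2\big)+C\eta^{1/4}\eps^2 .
\]
For $t_p$ small enough, the last term is at most $\eps^2/2$.
\end{proof}

\subsection{Non-uniform De Jong's theorems}\label{sec:dejong}

From now on, $A$ may be infinite.

\begin{theorem}[Non-uniform De Jong's theorem I]\label{thm:I}
Let $F\in\CC_p\cap L^4$ with $\E F^2=1$, and let $\delta=|\E F^4-3|+\varrho(F)^2$. For all $x\in\mathbb R$,
\[
|\PP(F\le x)-\Phi(x)|\le C_p\Big(\sqrt\delta\,(1+x^2)e^{-x^2/2}+\frac\delta{1+x^4}\Big),
\]
where $C_p$ depends only on $p$. If $F\in L^s$ for an even integer $s>4$, the last term may be replaced by $(\delta+|\E F^s-\E N^s|)/(1+x^s)$, with a constant depending on $p$ and $s$.
\end{theorem}

\begin{proof}[Proof of theorem~\ref{thm:I}]
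For finite $A$, combine theorem~\ref{thm:abstract} and proposition~\ref{prop:four}, noting that $\E\chi(F)=\E F^4-3$. In general, let finite sets $A_n$ increase to $A$, and let $F_n$ be $\E[F|\GG_{A_n}]$ divided by its $L^2$ norm. By martingale convergence, $F_n\to F$ in $L^4$, and in $L^s$ if $F\in L^s$. Moreover $\limsup\varrho(F_n)\le\varrho(F)$. The bound passes to the limit at the continuity points of the distribution function of $F$, and then everywhere by right-continuity.
\end{proof}

\begin{remark}
Taking the supremum or the integral in $x$ bounds the Kolmogorov and Wasserstein distances by $C_p\sqrt\delta$; for $\delta>1$ this is trivial. Let $\rho^2=\max_a\E\Inf_a(F)$. If $Z$ is constant, then $\varrho(F)^2\le p\rho^2$, and we recover the bounds of \cite{DP,D24,D26} up to the constants.

Condition (HC) of \cite{DV} says that $\Theta=\sup_I\E[F_I^4]/\E[F_I^2]^2$ is finite. Under this condition, Minkowski's and Jensen's inequalities give
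\[
\varrho(F)^2\le\sum_a\Big(\sum_{I\ni a}\|F_I\|_4^2\Big)^2\le p\,\Theta\rho^2 .
\]
So we also recover the first De Jong theorem of \cite{DV}, with a constant depending on $p$ and $\Theta$.

A bound in terms of $\rho$ cannot be free of $\Theta$. Indeed, let $X_1,\dots,X_n$ be i.i.d., centered and non-Gaussian, with variance $1$ and fourth moment $3$. Let $Z$ be an independent uniform index. Then $F=X_Z\in\CC_1$ has the law of $X_1$, whereas $\rho^2=1/n$.
\end{remark}

\begin{theorem}[Non-uniform De Jong's theorem II]\label{thm:II}
Let $F\in\CC_p$ with $\E F^2=1$, and let $0<t\le t_p$. Put $\delta_t=|\kappa_t(F)|+\varrho(F)^2$. For all $x\in\mathbb R$,
\[
|\PP(F\le x)-\Phi(x)|\le C_p\Big(\sqrt{\delta_t}\,(1+x^2)e^{-x^2/2}+\frac{\delta_t}{1+x^2}\Big).
\]
\end{theorem}

\begin{proof}[Proof of theorem~\ref{thm:II}]
Combine theorem~\ref{thm:abstract} for $s=2$ with proposition~\ref{prop:cos}. Infinite $A$ is handled as in the previous proof, with convergence in $L^2$.
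\end{proof}

\subsection{Optimality and moderate deviations}

Let $\mathcal E_p(x,\delta)$ be the supremum of $|\PP(F>x)-\tail(x)|$ over all families $(Z,X)$ and all $F\in\CC_p\cap L^4$ such that
\begin{equation}\label{eq:class}
\E F^2=1,\qquad|\E F^4-3|+\varrho(F)^2\le\delta .
\end{equation}

\begin{theorem}[Optimality]\label{thm:opt}
For all $x\ge0$ and $0<\delta\le1$,
\[
c\le\frac{\mathcal E_p(x,\delta)}{\sqrt\delta\,(1+x^2)e^{-x^2/2}+\delta/(1+x^4)}\le C_p ,
\]
where $c>0$ is absolute. The lower bound already holds for finite families of independent variables.
\end{theorem}

\begin{proof}[Proof of theorem~\ref{thm:opt}]
The upper bound is theorem~\ref{thm:I}. For the lower bound, let $\Pi$ be a Poisson variable of mean $\mu$, independent of $N$. Let $W=\alpha N+\beta(\Pi-\mu)$, where $\alpha,\beta\ge0$, $\alpha^2+\beta^2\mu=1$ and $\beta^4\mu<\delta$. We claim that
\begin{equation}\label{eq:W}
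\mathcal E_p(x,\delta)\ge\PP(W>x)-\tail(x),
\end{equation}
and that we may take the absolute value on the right if $\PP(W=x)=0$.

Take Rademacher variables $\zeta_{ij}$ and Bernoulli variables $B_{ij}$ of parameter $q=(\mu/n)^{1/p}$, all independent. Consider
\[
F_n=\frac\alpha{\sqrt n}\sum_{i=1}^n\prod_{j=1}^p\zeta_{ij}+\beta\sum_{i=1}^n\prod_{j=1}^p(B_{ij}-q)\in\CC_p .
\]
For each integer $r\ge2$, we have $n\,(\E(B_{11}-q)^r)^p\to\mu$. So all cumulants of $F_n$ converge to those of $W$, and $F_n\to W$ in law. Also $\varrho(F_n)\to0$ and $\E W^4-3=\beta^4\mu$. Thus $F_n/\|F_n\|_2$ satisfies \eqref{eq:class} for large $n$, and the claim follows from the portmanteau theorem.

We now make three choices of $W$. Below, $x_0$ is a large absolute constant, and all other constants are absolute too.

\emph{One large jump.} Let $x\ge x_0$, $\beta=2x$ and $\mu=\delta/(2\beta^4)$. Then $0\le(x+\beta\mu)/\alpha-x\le Cx^3\mu$. Considering the events $\{\Pi=0\}$ and $\{\Pi=1\}$, we get
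\[
\PP(W>x)\ge e^{-\mu}\,\tail\Big(\frac{x+\beta\mu}\alpha\Big)+\frac{\mu e^{-\mu}}2\ge\tail(x)+\mu\Big(\frac14-Cx^3e^{-x^2/2}\Big).
\]
Hence $\mathcal E_p(x,\delta)\ge c\delta/x^4$.

\emph{Skewness.} Let $x\ge x_0$, and suppose that the first term of the denominator exceeds the second. Then $x^3\sqrt\delta\le1$. Take $\alpha=0$ and $\mu=\lceil2/\delta\rceil$, so that $W$ is a standardized sum of $\mu$ independent Poisson variables of mean $1$. Cram\'er's theorem \cite[Chapter VIII]{Pet} gives, uniformly in $1\le x\le\mu^{1/6}$,
\[
\PP(W>x)=\tail(x)\,e^{x^3/(6\sqrt\mu)}\big(1+O(x/\sqrt\mu)\big).
\]
For $x_0$ large, \eqref{eq:W} yields $\mathcal E_p(x,\delta)\ge c\sqrt\delta\,x^3\,\tail(x)$. This completes the case $x\ge x_0$.

\emph{An atom.} Let $x\le x_0$ and $\alpha=0$. Choose $\mu\in[2/\delta,2/\delta+1]$ such that $\mu+x\sqrt\mu$ is an integer. By Stirling's formula, $\PP(W=x)\ge c\sqrt\delta$. So one of $\PP(W>x)$ and $\PP(W\ge x)$ differs from $\tail(x)$ by at least $c\sqrt\delta/2$. A slight increase or decrease of $\mu$ removes the atom at $x$, and brings the tail probability arbitrarily close to the first or the second value. Hence $\mathcal E_p(x,\delta)\ge c\sqrt\delta/2$.
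\end{proof}

\begin{corollary}[Moderate deviations]\label{cor:md}
Fix $p$, and let $0<\delta_n\le1$ and $x_n\ge0$. The following are equivalent.
\begin{enumerate}
\item For every sequence $F_n\in\CC_p\cap L^4$ satisfying \eqref{eq:class} with $\delta=\delta_n$, the ratio $\PP(F_n>x)/\tail(x)$ tends to $1$ uniformly on $[0,x_n]$.
\item $\delta_n\,e^{x_n^2/2}(1+x_n)^{-3}\to0$.
\end{enumerate}
In particular, (1) holds for $x_n=\sqrt{2\log(1/\delta_n)}$ if $\delta_n\to0$.
\end{corollary}

\begin{proof}[Proof of corollary~\ref{cor:md}]
Let $m(x)=e^{x^2/2}(1+x)^{-3}$. By theorem~\ref{thm:opt}, $\mathcal E_p(x,\delta)/\tail(x)$ is of order $\sqrt\delta(1+x)^3+\delta\,m(x)$. It remains to note that $(1+x)^6\le Cm(x)$, and that $m(x)\le Cm(y)$ for $0\le x\le y$.
\end{proof}

\section{Application to motif estimation}\label{sec:motif}

Let $(U_\beta)$ be independent uniform variables, indexed by the subsets of $\{1,\dots,n\}$ with one, two or three elements. Give each triple $\alpha$ the weight $X_\alpha=w((U_\beta)_{\emptyset\ne\beta\subset\alpha})$. Here $w$ is real-valued, integrable, independent of $n$, and invariant under relabelling of the three vertices. The weights are independent given $Z=(U_\beta)_{|\beta|\le2}$. With fixed parameters, the hypergraph models $\mathbb G^{(3)}$ and $\mathbb T^{(3)}$ of \cite{DV} are of this form.

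Fix a connected $3$-uniform hypergraph $M$ with $p$ hyperedges and $v$ vertices, none of them isolated. For each copy $I$ of $M$ on $\{1,\dots,n\}$, let
\[
W_I=\prod_{\alpha\in I}\big(X_\alpha-\E[X_\alpha|Z]\big).
\]
The sum $\sum_IW_I$ is a hypergraph analogue of the centered subgraph counts of Kaur and R\"ollin \cite{KR}. Let $F_n$ be this sum divided by its standard deviation.

\begin{theorem}\label{thm:motif}
Assume that $0<\E W_I^4<\infty$. There is a constant $C_{M,w}$ such that, for $n\ge v$ and $x\in\mathbb R$,
\[
|\PP(F_n\le x)-\Phi(x)|\le C_{M,w}\Big(\frac{(1+x^2)e^{-x^2/2}}{\sqrt n}+\frac1{n(1+x^4)}\Big).
\]
\end{theorem}

\begin{proof}[Proof of theorem~\ref{thm:motif}]
The $W_I$ are the Hoeffding components of their sum, so $F_n\in\CC_p$. The number $\nu$ of copies is of order $n^v$, and the sum has variance $\nu\,\E W_I^2$. Each triple lies in $O(n^{v-3})$ copies, so Minkowski's inequality gives $\varrho(F_n)^2=O(n^{-3})$.

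The expectation $\E[W_{I_1}W_{I_2}W_{I_3}W_{I_4}]$ vanishes unless each hyperedge that occurs is covered at least twice. The four copies then span at most $2v$ vertices.

If they span exactly $2v$, each vertex lies in exactly two copies. Two intersecting hyperedges of one copy must then be shared with the same other copy. Since $M$ is connected, the quadruple consists of two vertex-disjoint copies, each taken twice. There are $3\nu^2(1+O(1/n))$ such quadruples, and each contributes $(\E W_I^2)^2$ by independence.

The remaining $O(n^{2v-1})$ quadruples each contribute at most $\E W_I^4$ in absolute value. Thus $\E F_n^4=3+O(1/n)$, and theorem~\ref{thm:I} applies with $\delta=O(1/n)$.
\end{proof}

\end{document}
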